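# Arbitrary Phase Diagrams of Spreading Processes in Slowly Rewiring Adaptive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact stochastic dynamics of the adaptive susceptible-infected-susceptible model of Ogura and Preciado, in which infected nodes cut their edges and cut edges are later restored. We show that, when edges are restored slowly, the phase diagram of the homogeneous model can be prescribed. Fix the recovery rate and any two disjoint compact sets of pairs of positive infection and cutting rates. For every sufficiently small rewiring rate, we construct an infinite graph of bounded degree on which the infection survives with positive probability throughout the first set and dies out exponentially fast throughout the second. The model can therefore undergo arbitrarily many phase transitions as either rate increases. On a finite subgraph, the rates achieving a certain decay rate contain the second set and avoid the first, so the feasible set of the exact protection design problem can have arbitrarily many components. The graphs are specially built and depend on the two sets and on the rewiring rate.

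## I. Introduction

The analysis and control of spreading processes are organized around the epidemic threshold. For the susceptible-infected-susceptible (SIS) model over a static network, a monotone coupling shows that one critical infection rate separates extinction from survival [1]. The same coupling guarantees that a successful protection strategy remains successful when it is strengthened.

Social distancing makes the network depend on the state of the infection [2], [3]. In the adaptive SIS model of Ogura and Preciado [4], infected nodes cut their edges at a rate $\phi$, and cut edges return at a rate $\psi$. Those authors derive a spectral condition for extinction on an arbitrary finite graph and optimize the rates subject to it. For homogeneous infection and recovery rates $\beta$ and $\delta$, the condition says that the spectral radius is less than $(\delta/\beta)(1+\phi/(\delta+\psi))$ [5]. Thresholds of related models on the complete graph are studied in [3], [6]. These formulas suggest that the exact process has a threshold and that faster cutting never hurts.

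The monotone coupling is not available for adaptive models. For the contact process with avoidance, a single critical value on the line is conjectured in [7], and the recent work [8] still has to distinguish upper and lower critical values. Nonmonotonicity has been proved for some processes with two species: the two-type Richardson model [9] and first passage percolation in a hostile environment [10] on specially built graphs, and secondary infections in a branching approximation [11].

This paper shows that, on general graphs with slow rewiring, no ordering of the pairs $(\beta,\phi)$ survives at all. Survival and extinction can be prescribed on any two disjoint compact sets of positive rates, with a single infection and identical rates at all nodes. The result makes no claim about lattices or typical contact networks.

In our graphs, the infection persists as a wave rotating around a long ring, whose edges are restored between laps. Some parameter values fail to carry the wave. Others activate shortcuts that infect many points of the ring almost at once and thereby extinguish it. Rotating waves and one-way conduction are classical ideas from excitable media [12], and extinction through synchronization was observed numerically in [13]. We also use the series-parallel amplification of Moore and Shannon [14] and, as in [10], arrange finite pieces along a tree.

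Section II states the model and the main theorem. Section III analyzes the building blocks, and Section IV assembles the network. Sections V and VI prove extinction and survival, respectively.

### A. Mathematical Preliminaries

Graphs are simple and undirected. Probability and expectation are denoted by $P$ and $E$. Our construction has a large integer parameter $n$. The letters $c,C$ denote positive constants that may change between occurrences. They may depend on $\delta$ and on the two prescribed sets, but not on $n$, and all inequalities involving $n$ are asserted for large $n$.

## II. The Adaptive SIS Model and Its Phase Diagram

This section recalls the homogeneous model of [4] and states the problem that we solve. Node $v$ is infected if $x_v(t)=1$ and susceptible if $x_v(t)=0$. Each edge is either open or closed.

**Definition II.1.** The *adaptive SIS model* over a graph of bounded degree is the Markov process with the following transitions:

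a) an infected node recovers at rate $\delta$;

b) an infected node transmits along each of its open edges at rate $\beta$;

c) an infected node closes each of its open edges at rate $\phi$;

d) a closed edge reopens at rate $\psi$.

Unless stated otherwise, all edges are initially open. The infection *survives* if some node is infected at every time. As in [4], a finite model is *exponentially stable with decay rate $\alpha$* if there is $K$ such that $P(x_v(t)=1)\le Ke^{-\alpha t}$ for all $v$, $t$, and $x(0)$. The design problem in [4] minimizes a cost over the rates having this property.

**Problem II.2.** Given $\delta$, which sets of pairs $\theta=(\beta,\phi)$ can lead to extinction, or to a given decay rate?

**Theorem II.3.** *Let $\delta>0$, and let $\mathcal A,\mathcal B\subset(0,\infty)^2$ be nonempty, disjoint, and compact. For every sufficiently small $\psi>0$, there exist $\alpha,K>0$, an infinite connected graph $\mathcal G$ of bounded degree, and a finite connected subgraph $\mathcal G'$ with the following properties.*

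1. *If $\theta\in\mathcal B$, then $E\sum_vx_v(t)\le Ke^{-\alpha t}\sum_vx_v(0)$ over both $\mathcal G$ and $\mathcal G'$.*
2. *If $\theta\in\mathcal A$, then the infection over $\mathcal G$ survives with positive probability from any single infected node.*
3. *If $\theta\in\mathcal A$, then the model over $\mathcal G'$ is not exponentially stable with decay rate $\alpha$.*

For example, fix $\beta$ and assign the cutting rates $0<\phi_1<\dots<\phi_k$ alternately to $\mathcal B$ and $\mathcal A$. Each step up in protection then reverses the outcome. We can also make $(\beta,\phi)=(10^{-6},10^6)$ survive on a graph where $(10^6,10^{-6})$ dies out. More generally, within a compact rectangle of positive rates, the survival region can be placed between any compact set and an arbitrarily small neighborhood of that set.

**Remark II.4.** The theorem is consistent with the condition of [4], which is only sufficient for extinction. Positivity of $\phi$ cannot be dropped, because the model with $\phi=0$ dominates every model with the same $\beta$ and $\delta$.

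Throughout, $\theta$ ranges over a compact neighborhood $\Theta\subset(0,\infty)^2$ of $\mathcal A\cup\mathcal B$, and
$$p=\frac{\beta}{\beta+\phi},\qquad q=1-p .$$

We use two constructions of the process. Each node has Poisson recovery marks of rate $\delta$ and, for each incident edge, transmission marks of rate $\beta$ and cut marks of rate $\phi$. In the *real-time* construction, the marks lie on the time axis and act only if the node is infected. In the *tape* construction, the marks of $v$ lie on a half-line, which at time $t$ has been read up to position
$$I_v(t)=\int_0^tx_v(s)\,ds .$$
In both, closed periods of edges have independent exponential lengths of rate $\psi$. We write $\rho_e$ for the length of the first closed period of $e$, counting one in progress at time $0$. Either construction can be restarted at a stopping time.

A subgraph is *fresh* if its nodes are susceptible and its edges are open. A node *fires* in a time interval if it is infected there for a total time of at least $1/2$. An *episode* is a maximal interval of infection of a node. A *chain* is a sequence of episodes, each caused by the preceding one. It occupies the node of an episode until the next episode begins, or until the last episode ends. A chain *crosses* a subgraph if it travels through it from one end to the other.

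All our estimates for a subgraph are uniform in the state elsewhere. Their proofs also apply when the states of outside nodes are set by a nonanticipating controller, a fact used in Section VI.

## III. Transmission Analysis

We first show that cutting limits the time that the infection can spend in a small set.

**Lemma III.1.** *Let $Y_v(t)$ be $I_v(t)$ plus the number of recoveries of $v$ up to time $t$. If the nodes of a finite set $S$ have degree at most $\Delta$, then, from any state,*
$$P\Big(\sum_{v\in S}Y_v(t)\ge y\Big)\le(\Delta+2)^{|S|}e^{8\psi\Delta|S|t-cy}.$$

*Proof.* Let $o_v$ be the number of open edges at $v$. Put $F_v=1$ if $o_v=x_v=0$ and $F_v=2+o_v$ otherwise, and let $F=\prod_{v\in S}F_v$. Only a reopening increases $F$, by a factor of at most $9$.

If $v$ is infected and $o_v\ge1$, its cuts decrease $F$ at a relative rate of at least $\phi o_v/(2+o_v)\ge\phi/3$. If $o_v=0$, its recovery does so at relative rate $\delta/2$. Choose $c$ with $c+\delta(e^c-1)\le\min(\phi/3,\delta/2)$. Then $F\exp(c\sum_SY_v-8\psi\Delta|S|t)$ is a supermartingale. Markov's inequality and $1\le F\le(\Delta+2)^{|S|}$ complete the proof. ∎

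The next component both distinguishes parameter values and conducts better in one direction than in the other. A *valve of order $m$* is a node $w$ with $\lceil m/\log m\rceil$ pendant leaves, one *narrow* edge, and $m$ *wide* edges. Entering by the narrow edge and leaving by a wide edge is the *hard* direction. The reverse is the *easy* direction. With $\sigma=\delta/(\delta+\beta\deg w)$, define
$$\lambda^+_{\rm easy}=p,\qquad \lambda^+_{\rm hard}=\frac{p(1-\sigma)}{1-p\sigma}=p-\frac{pq\delta}{\beta m}+o(1/m).\tag{1}$$

**Lemma III.2.** *Let $\psi=0$, let the valve be fresh, and keep the outer ends of its entry edges permanently infected. There are $\varepsilon_m=o(1/m)$ such that, for all $\theta\in\Theta$ and both directions, $w$ transmits along an exit edge with probability at least $\lambda^-:=\lambda^+-\varepsilon_m$.*

*Proof.* In the hard direction, $w$ is infected with probability $p$. The probability that its tape up to position $t$ produces no transmission along a wide edge is
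$$f(t)=(q+pe^{-(\beta+\phi)t})^m\le e^{-cm\min(t,1)}.$$
Let $\xi,\xi'$ be independent exponential variables of rate $\delta$. Since $f(x/m)\to e^{-\beta x}$, we have $Ef(\xi)=\delta/(\beta m)+o(1/m)$. Both $E[(1-e^{-2\phi\xi})f(\xi)]$ and $Ef(\xi+\xi')$ are $O(m^{-2})$. If the narrow edge is still open after the first episode, a second episode occurs with probability at least $p$. Hence the probability of failure, given that $w$ is infected, is at most $q\delta/(\beta m)+o(1/m)$.

For the easy direction, consider one leaf. While $w$ is infected, the leaf is a two-state chain, killed when its edge is cut, with generator
$$\begin{bmatrix}-\beta-\phi&\beta\\ \delta&-\delta-2\phi\end{bmatrix}.$$
This matrix is irreducible with nonnegative off-diagonal entries, so its largest eigenvalue $-\mu$ satisfies $\mu<\beta+\phi$. Choose $\zeta>0$ with $(1+\zeta)\mu/(\beta+\phi)\le1-3\zeta$ on $\Theta$. Put $s=(1+\zeta)(\log m)/(\beta+\phi)$ and $\epsilon=m^{-\zeta}$.

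Use the real-time construction. Let $\Gamma$ be the union of the intervals $[u,u+\epsilon]$, where $u$ is $0$ or a recovery mark of $w$ in $[0,s]$. With probability $1-o(1/m)$, there are at most $\log^2m$ such $u$, and then $|\Gamma|\le1$. Condition on such recovery marks. We claim that $w$ is infected throughout $[0,s]\setminus\Gamma$ with probability $1-o(1/m)$. It suffices that $w$ receive a transmission in each $[u,u+\epsilon]$.

For $u\le2$, each entry edge independently provides one with probability at least $c\epsilon$.

For $u>2$, run each leaf as if $w$ were infected exactly outside $\Gamma$. Its generator is altered for at most one unit of time. Testing against the positive eigenvector shows that its edge is open at time $u-2$ with probability at least $ce^{-\mu s}$. With probability at least $c\epsilon e^{-\mu s}$, the leaf therefore transmits to $w$ in $[u,u+\epsilon]$ and, in addition, $w$ has no mark toward it in $\Gamma$. Such a leaf follows its true evolution as long as $w$ has been infected outside $\Gamma$. The leaves are independent, and the expected number of such leaves is at least $m^\zeta$. A union bound and induction over $u$ prove the claim.

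Thus $I_w(s)\ge s-1$ with probability $1-o(1/m)$. The first mark for the narrow edge on the tape of $w$ is a transmission before position $s-1$ with probability $p(1-e^{-(\beta+\phi)(s-1)})=p-o(1/m)$. ∎

To imitate permanently infected nodes, we use a *booster*, the complete bipartite graph between $m$ *centers* and $L$ other nodes. Here $m$ is fixed and $L$ is large.

**Lemma III.3.** *If all edges of a booster are open and one center is infected at time $0$, then the expected time for which any given center is susceptible in $[0,c\log L]$ is at most $L^{-1/5}$.*

*Proof.* Use real-time marks, with $\epsilon=L^{-1/4}$ and $s=c\log L$. The infected center has no recovery in $[0,\epsilon]$ with probability at least $1-\delta\epsilon$. Consider the other nodes that receive a transmission mark from it in $[0,\epsilon]$ and have, up to time $s$, no recovery mark and no cut mark on any incident edge. If $c$ is small, there are at least $\sqrt L$ of them with probability $1-O(1/L)$. They reinfect each center at rate at least $\beta\sqrt L$ during $[\epsilon,s]$. The expected susceptible time is thus at most $Cs\epsilon+(1+\delta s)/(\beta\sqrt L)$. ∎

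A *branch* is a finite graph with two distinguished nodes $y,z$ of degree one. Its *conductance* from $y$ to $z$ is the probability that $z$ is ever infected when the model runs on the branch alone, with $\psi=0$ and only $y$ initially infected.

A *string* is a branch formed by a sequence of boosters, with $y$ and $z$ attached to centers of the first and the last. Consecutive boosters are joined in one of two ways. The first is a *plain edge* between centers, for which we set $\lambda^\pm=p$. The second is a valve whose wide edges go to all centers of one booster and whose narrow edge goes to one center of the other.

**Lemma III.4.** *For fixed valve orders, if $L$ is a sufficiently large power of $n$, then a string has conductance at least $c\prod(\lambda^--1/n)$, the product running over its valves and plain edges.*

*Proof.* When a booster is first reached, its edges are open and everything beyond it is fresh. Couple the next valve or edge with the experiment in which these centers are permanently infected. By Lemma III.3, the two agree up to time $c\log L$ except with probability $CL^{-1/5}$. The experiment is a fixed finite Markov chain, so its outcome is decided by then except with probability $CL^{-c}$. Multiply the conditional probabilities of reaching successive boosters. The two end edges contribute a constant factor. ∎

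## IV. Network Design

### A. Construction

A *link* consists of two *hubs* $u,v$ and disjoint copies of a branch, each joined to the hubs by *attaching edges* $\{u,y\}$ and $\{z,v\}$. A branch is *ready* if it is fresh and both attaching edges are open. A *wire* is a link of $n$ paths, each having $20$ edges from hub to hub.

A *pattern* is either one valve or two valves of equal order and opposite orientations. The latter is called *symmetric*. In each direction, the values $\lambda^\pm$ of a pattern are the products of those of its valves. Given a pattern and $\kappa\in(0,1)$, a *gate* consists of $n$ links in series. Each link has $\lceil\kappa^{-\ell}\rceil$ copies of the string that repeats the pattern $\ell$ times. In a given direction, the gate is *passable* at $\theta$ if $\lambda^-(\theta)>\kappa$ and *blocking* if $\lambda^+(\theta)<\kappa$.

Fix $\theta_0\in\mathcal A$. By (1) and Lemma III.2, for large $m$ some gate with a one-valve pattern is passable at $\theta_0$ in the easy direction and blocking in the hard direction. We call it the *diode*.

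For a symmetric pattern, in both directions,
$$\lambda^\pm=p^2\Big(1-\frac{q\delta}{\beta m}\Big)+o(1/m).$$
The pair $(p,\delta/\beta)$ determines $\theta$. For each $\theta_1\in\mathcal B$, the intervals $[\lambda^-,\lambda^+]$ at $\theta_0$ and $\theta_1$ are therefore disjoint for large $m$. We obtain a symmetric gate that is either passable at $\theta_0$ and blocking at $\theta_1$ (*first kind*), or blocking at $\theta_0$ and passable at $\theta_1$ (*second kind*).

These strict inequalities persist on compact neighborhoods. Finitely many gates thus serve all $\theta_1\in\mathcal B$, and they and the diode keep their status on a compact neighborhood $U$ of $\theta_0$. Cover $\mathcal A$ by finitely many such sets $U_1,\dots,U_J$. All inequalities now hold with a uniform margin. Taking $\ell=\lceil C\log n\rceil$ with $C$ large, we get
$$\lceil\kappa^{-\ell}\rceil\times\text{conductance}\ge n,\qquad \lceil\kappa^{-\ell}\rceil(\lambda^++5/n)^\ell\le1/n\tag{2}$$
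in the passable and blocking cases, respectively.

Put
$$N=\lceil n^{0.1}/\psi\rceil,\quad M=\lceil n^{0.6}\rceil,\quad r=\lceil n^{0.9}\rceil,\quad b=n^3 .$$
A *station of type $j$* is built from the gates selected for $U_j$ and has two parts.

- The *ring* is a cycle of $N$ links with hubs $h_0,\dots,h_{N-1}$, indexed modulo $N$. Starting from $h_0$, it consists of wires, then the gates of the first kind, and finally the diode, with its easy direction forward. The hub $h_0$ is the *port*, and it is also the only center of a booster. We select $M$ wires with distinct hubs, at most $2N/M$ links apart, and call them *barriers*.
- The *spider* has a central hub and $2M$ further hubs, called *feet*. Each foot is joined to the central hub by one copy of every gate of the second kind, in parallel. The feet are matched to the $2M$ barrier hubs by single edges, called *legs*. If there is no gate of the second kind, the spider is omitted.

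A *cable* is a string with $r$ plain edges, attached as a branch between two ports. For each $j$, take a rooted $b$-ary tree of stations of type $j$, with parents joined to children by cables. Join the $J$ roots in a line by cables. This is $\mathcal G$. The roots and the cables between them form $\mathcal G'$. The *region* of a station consists of the station and its cables, without the neighboring ports.

It remains to choose $n$. Call a ring hub *ordinary* if it meets two wires and nothing else. Let $Q$ be a power of $n$ that bounds all degrees, as well as the number of nodes in a region other than ordinary hubs and nodes of wire branches. It can be chosen independently of $\psi$. Fix an integer $a>1+\max_\Theta\delta/\phi$, and put
$$W=2Qn^a,\qquad D=16W,\qquad\tau=\lceil D\log^3n\rceil .$$
Given a small $\psi$, let $n$ be the largest integer with $\tau^4\le1/\psi$. Then $1/\psi\le n^C$. We will use three further time scales:
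$$T_0=\lceil\psi^{-1}\log^2n\rceil,\quad T_1=\lceil\psi^{-1}n^{-1/2}\log^4n\rceil,\quad T_2=\lceil\psi^{-1}n^{0.1}\log^4n\rceil .$$
They satisfy $n\tau\ll T_1\ll T_0\ll T_2$. By Lemma III.1, for any set $S$ of at most $Q$ nodes,
$$P(\text{a chain stays in }S\text{ during }[0,\tau/2])\le e^{-c\tau}.\tag{3}$$

### B. Crossing Estimates

**Lemma IV.1.** *From any state, a gate is crossed during $[0,t]$ in a blocking direction with probability at most $(1+t)e^{-n}$. A stretch of $k$ plain edges of a cable is crossed with probability at most $C(1+\psi nt)p^k+(1+t)e^{-n}$.*

*Proof.* By (3), except with probability $(1+t)e^{-c\tau}$, every crossing takes at most time $\tau$. It then lies in one of at most $1+\psi nt$ windows $[i/(\psi n),(i+2)/(\psi n)]$. Fix a window and, for a gate, one branch in each link. A crossing through these branches performs the following steps in order.

For a plain edge, it transmits along that edge, and for an easy valve, along the narrow edge. From any stopping time, this happens before the edge next reopens with probability at most $p$.

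For a hard valve, it infects $w$ through the narrow edge, and $w$ transmits during that episode. An episode ends with no transmission with probability at least $\sigma$. The supremum $u$ of the probability of this step before a reopening of the narrow edge thus satisfies $u\le p(1-\sigma+\sigma u)$. That is, $u\le\lambda^+_{\rm hard}$.

A reopening within the window adds at most $2/n$ to each bound. Condition successively on the earliest times at which the steps are completed in order, and sum over the choices of branches. By (2), we get $n^{-n}$ per window for a gate. For a cable we get $(p+2/n)^k\le Cp^k$. ∎

For the converse estimate, consider a ready branch from $u$ to $v$ in the tape construction. Call it *effective* if the following hold.

- The first mark of $u$ toward $y$ is a transmission before position $1/2$, and $v$ has no mark toward $z$ in $[0,1/2]$.
- The first mark on the tape of $y$ is a cut toward $u$, in $[0,1]$.
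- The remaining tapes, run on the branch alone with $\psi=0$, infect $z$ within time $\tau/2$.
- In $[0,1]$, the tape of $z$ has a transmission toward $v$ and no recovery or cut mark.
- Every edge of the branch, including the attaching edges, has $\rho_e>\tau$.

Different branches are effective independently. By (3), each is effective with probability at least $c$ times its conductance.

Suppose that $u$ fires in $[0,s]$ and $v$ does not fire in $[0,s+\tau]$. Then an effective branch is entered from $u$, is cut off from $u$, and is not affected by $v$. Before time $s+\tau$, its node $z$ is therefore infected for a unit of time with $\{z,v\}$ open, and it transmits to $v$.

**Lemma IV.2.** *Consider a wire, or a link of a gate in a passable direction, from $u$ to $v$. Suppose at least half of its branches are ready at time $0$. With probability $1-e^{-cn}$, for every $s$ such that $u$ fires in $[0,s]$, the hub $v$ fires in $[0,s+\tau]$.*

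*Proof.* A wire branch has conductance at least $c$. By this fact or by (2), at least $c_0n$ branches are effective with probability $1-e^{-cn}$, for some $c_0>0$. Suppose that this holds and the conclusion fails. Then $v$ is susceptible for at least half of each of the unit intervals above, so the compensator of its number of infections reaches $\beta c_0n/2$. By a time change to a Poisson process, $v$ is infected at least $\beta c_0n/4$ times, except with probability $e^{-cn}$. But while $I_v<1/2$, this number is at most one plus the number of recovery marks in $[0,1/2]$ on its tape. That Poisson variable is so large with probability at most $e^{-cn}$. ∎

### C. Motion Along the Ring

A *ring chain* is a chain that stays in the region of a station and avoids the central hub of the spider. Its *position* is the index of the last ring hub visited, lifted to $\mathbb Z$ so that jumps are $\pm1$. Before the first such visit we use the first hub visited, or a nearest ring hub if there is none. We define two *faults at an integer time $s$*.

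**(F1)** The position of a ring chain stays within $D$ consecutive values during $[s,s+\tau/2]$.

**(F2)** Each of some $W$ consecutive ring hubs has at least two episodes meeting $[s,s+3\tau]$.

**Proposition IV.3.** *Given the past, each of these faults has probability at most $e^{-cn}$. In their absence, every ring chain has a direction in which it never retreats by more than $4W$ and advances by at least $D/2$ in every time interval of length $\tau$.*

*Proof.* For (F1), fix the $D$ hubs. By Lemma III.1, they have at most $CD\log n$ episodes in the window, except with probability $e^{-D}$. The chain then visits at most $CD\log n$ of the at most $(D+1)n$ adjacent wire branches. It thus stays in one of $\exp(CD\log^2n)$ deterministic sets, each of at most $Q+CD\log n$ nodes. By Lemma III.1, the total probability is at most $\exp(CD\log^2n-c\tau)$. Sum over the $N$ choices of hubs.

For (F2), restart the tapes at $s$. Suppose that an ordinary hub has a cut mark for each of its edges before its first recovery mark, and that all these edges have $\rho_e>3\tau$. Then it has at most one episode in the window. This event has probability
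$$e^{-6n\psi\tau}\prod_{k=1}^{2n}\frac{k\phi}{k\phi+\delta}\ge n^{-a},$$
independently for different ordinary hubs. Hence (F2) has probability at most $Ne^{-Q}$.

Now list the multiples of $2W$ visited by a ring chain, omitting immediate repetitions. Without (F1), successive entries are less than $\tau$ apart in time. A reversal in the list would enter $W$ consecutive hubs twice within time $2\tau$, which is (F2). So the list is monotone, and retreats are at most $4W$. In time $\tau$ the position has range at least $D$, so the net advance is at least $D-8W=D/2$. ∎

In particular, without these faults, a ring chain of duration $T_1$ crosses a barrier, and one of duration $T_2$ goes around the ring at least twice.

## V. Extinction Case

In this section, $\theta\in\mathcal B$. We first show that a wave can be stopped from any state.

**Proposition V.1.** *From any state, with probability at least $\exp(-n^{0.75})$, no chain stays in a given region throughout $[0,2T_2]$.*

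*Proof.* The faults (F1) and (F2), and the exceptional events in (3) and Lemmas IV.1 and IV.2, have total probability $e^{-cn}$ over the times considered. We may subtract this from all lower bounds below.

Call a leg *mute up to $t$* if $\rho_e>t$ and its first mark on the tape of each endpoint is a cut. Such a leg carries no transmission up to time $t$. All legs are mute with probability $(q^2e^{-\psi t})^{2M}$. By construction, one of two cases occurs.

*Case 1: a gate of the first kind is blocking.* All legs are mute up to $2T_2$ with probability at least $\exp(-Cn^{0.7}\log^4n)$. A chain staying in the region then either stays in the spider, contrary to (3), or is a ring chain. In the latter case it goes around the ring and crosses the blocking gate, contrary to Lemma IV.1.

*Case 2: a gate of the second kind is passable.* All legs are mute up to $2T_0$ with probability at least $\exp(-CM\log^2n)$. Given this, the spider evolves in isolation. With probability at least $1/2$, its infection ends by time $\tau$ and it is fresh during $[T_0,2T_0]$. If no barrier hub is infected in that interval, Proposition IV.3 excludes a chain staying in the region. Otherwise we reach a state in which the spider is fresh and some barrier hub $h$ is infected.

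With probability at least $(c\psi)^{2M}$, during the next unit of time all closed legs reopen, no leg carries a transmission or a cut, and $h$ does not recover. Restart time and the tapes at the end of this unit, and require the following.

1. In positions $[0,C\log n]$, each barrier hub has no recovery mark, no cut mark on its leg, and a cut mark on each of its $n$ barrier edges. Also, $h$ has a transmission mark on its leg in $[0,1]$.
2. In positions $[0,1/2]$, each foot has no recovery mark, and its marks on its leg are one transmission followed by one cut.
3. Every leg, and at least one attaching edge of every barrier branch, has $\rho_e>2T_1$.

The first two requirements have probability at least $n^{-CM}$. A barrier branch violates the third only if *both* attaching edges reopen early, which has probability at most $(2\psi T_1)^2\le C(\log^8n)/n$. There are $nM$ such branches. All three requirements therefore hold with probability at least $\exp(-CM\log^8n)$.

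The foot matched to $h$ now fires by time $2$. Apply Lemma IV.2 along the passable gates, first toward the central hub and then away from it. Every foot fires by time $2+2n\tau$. Each foot infects its barrier hub, unless that hub was already infected at some time since the restart. Hence every barrier hub has a first episode, during which it closes its barrier edges.

By time $3n\tau$, every leg and every attaching edge of a barrier has been closed. By the third requirement, no chain uses a leg or crosses a barrier during $[3n\tau,2T_1]$. By (3) and Proposition IV.3, no chain stays in the region throughout this interval. The total time used is less than $2T_2$, and the total probability exceeds $\exp(-n^{0.75})$. ∎

*Proof of Theorem II.3, part 1.* Let $\Lambda=\exp(n^{0.8})$. Repeating Proposition V.1 shows that a chain stays in a given region for time $\Lambda$ with probability at most $e^{-n}$. By Lemma IV.1, a given half of a cable is crossed within time $\Lambda$ with probability at most $\epsilon=\exp(-cn^{0.9})$.

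Partition the nodes into *cells*, each consisting of a station and the nearer halves of its cables. Fix any state, and follow for time $\Lambda$ the chains starting in one cell. By the strong Markov property, they reach a given port $d\ge1$ cables away with probability at most $\epsilon^d$. The expected number of other ports reached is thus at most $\epsilon'=\sum_{d\ge1}((b+2)\epsilon)^d$.

If no other port is reached, the chains stay in one region. A region meets at most $b+3$ cells. The expected number of cells that these chains occupy at time $\Lambda$ is therefore at most $(b+3)(e^{-n}+2\epsilon')\le1/e$, and at earlier times it is at most $2(b+3)$. Sum over the initially infected cells and iterate. Since cells have bounded size, the claim holds with $\alpha=1/\Lambda$. ∎

## VI. Survival Case

In this section, $\theta\in U_j$ and we consider stations of type $j$. We add four faults at an integer time $s$.

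**(F3)** A chain crosses $\lceil N/4\rceil$ consecutive wires during $[s,s+3T_0]$.

**(F4)** In some ring link, or among the $b$ cables to children, more than half of the branches are uninfected together with both their hubs during $[s,s+T_0]$, yet are not ready at $s+T_0$.

**(F5)** At least half of the branches from some $h_i$ to $h_{i+1}$ are ready at time $s$, and for some $s'\le s+3\tau$, the hub $h_i$ fires in $[s,s']$ but $h_{i+1}$ does not fire in $[s,s'+\tau]$.

**(F6)** During $[s,s+2\tau]$, a chain crosses a gate of the spider or crosses the diode backward.

Each has conditional probability at most $e^{-cn}$. For (F3), a given self-avoiding path of $d$ edges is traversed within time $t$ with probability at most $(\beta t)^d/d!$. With $k=\lceil N/4\rceil$, this gives the bound
$$2Nn^k\frac{(3\beta T_0)^{20k}}{(20k)!}\le2N\Big(\frac{C\log^{40}n}{n}\Big)^k .$$
For (F4), each offending branch has an edge with $\rho_e>T_0$. This has probability at most $Q^2e^{-\log^2n}$, independently over at least $n$ branches. Lemmas IV.2 and IV.1 handle (F5) and (F6).

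A station is *launched* when its port becomes infected while the rest of the station and the cables to its children are fresh. Take this time as $0$. Call the evolution *regular up to $t$* if the port fires in $[0,1]$, no fault occurs at an integer time in $[0,t]$, and no chain crosses a cable into the port during $[0,t]$. The first condition has probability $1-o(1)$ by Lemma III.3.

**Proposition VI.1.** *Suppose the evolution is regular up to $(k+1)T_2$, where $k\ge1$. Then there are times $0=\sigma_0<\dots<\sigma_k\le kT_2$, at least $2T_0$ apart, with the following properties. The port is infected at $\sigma_i$, fires in $[\sigma_i,\sigma_i+2\tau]$, and, for $i<k$, is then susceptible until $\sigma_{i+1}$. At $\sigma_i$, all but at most $b/2$ of the cables to children whose ports have never been infected are ready.*

*Proof.* Every episode in the station, or in a cable to such a child, descends through a ring chain that has position $0$ at time $0$. Each of these episodes thus has a position. Without (F1) and (F6), these chains never cross the diode backward. Their positions exceed $-n$, so their direction in Proposition IV.3 is forward. Let $t_i$ be the first time that position $i$ is reached, with $t_i=0$ for $i\le0$.

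*Step 1: no infection trails behind the front.* We claim that a hub episode of position $i$ starts by time $t_i+\tau$. Use induction on its starting time $s$. The case $s\le\tau$ is trivial.

If $s>\tau$, its chain entered each position $l\in[i-W,i-1]$ at some time $s_l\in(s-\tau,s)$. By induction, $t_l\ge s-2\tau$. Without (F2), one of these $W$ hubs has only one episode meeting $[s-2\tau,s]$. For that hub $t_l=s_l$, and so $t_i\ge t_l>s-\tau$. This proves the claim.

A chain cannot keep one position for time $\tau$. Consequently,
$$\text{all episodes of position }i\text{ end by time }t_i+2\tau.\tag{4}$$

*Step 2: the front meets ready branches.* Let $i\ge0$ and $s=\max(0,\lceil t_i\rceil-1)$. Before $t_i$, any infection in the link from $h_i$ to $h_{i+1}$, including its hubs, has position in $(-n,\,i+1-N]$. If this range is empty, all its branches are ready at time $s$.

Otherwise that infection has ended by $t_{i+1-N}+2\tau$, by (4). The chain reaching $i$ crosses at least $N-n$ consecutive links after $t_{i+1-N}$. Without (F3), we get $t_i\ge t_{i+1-N}+3T_0-1$. The link is thus uninfected during $[s-T_0,s]$. Without (F4), at least half of its branches are ready at time $s$. When $N$ divides $i$, the same argument applies to the cables in the statement.

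*Step 3: the front advances.* Suppose that $h_i$ fires in $[t_i,t_i+2\tau]$, as it does for $i=0$. By Step 2 and the absence of (F5), the hub $h_{i+1}$ fires in $[s,t_i+3\tau]$. Its episodes in this interval have position $i+1$, because those of the previous lap have ended and the next lap would require (F3). By (4), it fires in $[t_{i+1},t_{i+1}+2\tau]$.

Proposition IV.3 gives $t_i\le(2i/D+2)\tau\le kT_2$ for $i\le kN$, so the induction stays within the regular period. Take $\sigma_i=t_{iN}$. ∎

Consider a nonroot station that is launched while all its descendants and their cables are fresh. We say that it *fails* if at most one of its children is ever launched.

**Proposition VI.2.** *Such a station fails with probability at most $1/10$. This remains true if a nonanticipating controller sets the states of the ports of its parent and of its launched children.*

*Proof.* Let $k=\lceil n/(bp^r)\rceil$ and $t=(2k+1)T_2=\exp(O(n^{0.9}))$. Faults up to $t$ have probability $o(1)$. On the event of failure, only the cables from the parent and from the first launched child can be crossed inward. By Lemma IV.1, this happens by time $t$ with probability at most
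$$C(1+\psi nt)p^r+o(1)\le Cn^{2.1}(\log^4n)/b+o(1)=o(1).$$
It remains to bound the probability of failure together with regularity up to $t$.

Let $\sigma'_0=0$, and let $\sigma'_{i+1}$ be the first time after $\sigma'_i+4\tau$ at which the port is infected. In a regular evolution, these stopping times are those of Proposition VI.1. Let $B_i$ be the event that at least $b/3$ cables to unlaunched children are ready at $\sigma'_i$, the port fires within the next $2\tau$, and no child is launched within the next $3\tau$.

One effective cable rules out $B_i$. By Lemma III.4, each ready cable is effective with probability at least $cp^r$. Hence $B_i$ has conditional probability at most $1-cbp^r$ given the past at $\sigma'_i$. Failure and regularity imply $B_i$ for all but at most one $i<2k$, and thus for all $i$ in one of two blocks of length $k$. This has probability at most $2(1-cbp^r)^k\le2e^{-cn}$. ∎

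*Proof of Theorem II.3, part 2.* Choose a nonroot station of type $j$ whose subtree does not contain the initial node. It is launched with positive probability. Starting from it, label stations by binary words, giving the labels $\omega0$ and $\omega1$ to the first two launched children of station $\omega$.

We claim that, for any $k$ words none of which is a prefix of another, the probability that all label stations that fail is at most $10^{-k}$.

The state of a region, together with the list of launched children, is a finite controlled Markov chain. The control is the state of the neighboring ports in Proposition VI.2. Let $V$ be the largest probability of failure, as a function of this state. By dynamic programming, $V$ is superharmonic for every value of the control.

For each of the $k$ words, let $Z_\omega(t)=1/10$ until a station receives this label, and let $Z_\omega(t)$ be the value of $V$ in its region afterward. By Proposition VI.2, $Z_\omega$ does not increase at the launch. The $k$ regions are disjoint and have no common transitions, so $\prod_\omega Z_\omega$ is a nonnegative supermartingale. After the launch, $Z_\omega$ dominates the conditional probability of failure. By Lévy's zero-one law, it tends to $1$ if the station fails. Fatou's lemma proves the claim.

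Suppose that only finitely many stations are launched. Following labels from the empty word until the first failures, we obtain a finite full binary tree whose leaves all fail. There are at most $4^{k-1}$ such trees with $k$ leaves, so this event has probability at most $\sum_{k\ge1}4^{k-1}10^{-k}=1/6$. Otherwise infinitely many stations are launched. Since degrees are bounded, this takes infinite time, and the infection survives. ∎

*Proof of Theorem II.3, part 3.* In $\mathcal G'$, initially infect the port of the station of type $j$. Count an inward crossing of one of its cables during $[s,s+2\tau]$ as a further fault at time $s$. Slower crossings already imply (F1). Given the past, a fault at time $s$ has probability at most $\epsilon=\exp(-cn^{0.9})$, and it is decided by time $s+H$, where $H=3T_0$.

Let $\pi_s$ be the probability that the port fires in $[0,1]$ and no fault occurs at an integer time before $s$. For $s\le H$, we have $\pi_s\ge1/2$ and $\pi_{s+1}\ge\pi_s-\epsilon$. For $s>H$, we have $\pi_{s+1}\ge\pi_s-\epsilon\pi_{s-H}$. Since $(1-2\epsilon)^H\ge1/2$, induction gives $\pi_{s+1}\ge(1-2\epsilon)\pi_s$ for all $s$.

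By Proposition VI.1, regularity up to $(k+1)T_2$ keeps the infection alive until $2kT_0$. As $T_2\le nT_0$, it follows that
$$\sum_vP(x_v(t)=1)\ge ce^{-3n\epsilon t}\qquad\text{for all }t.$$
Finally, $3n\epsilon<\exp(-n^{0.8})=\alpha$, so the decay rate $\alpha$ is not achieved. ∎

## VII. Conclusion

We have shown that, for sufficiently slow rewiring, survival and extinction in the homogeneous adaptive SIS model can be prescribed on any two disjoint compact sets of positive infection and cutting rates. On general graphs, the exact model thus need not have an epidemic threshold, and the cutting rates achieving a given decay rate need not form an interval. The spectral condition of [4] continues to hold when the cutting rate is raised, whereas the exact decay requirement can be lost.

Our graphs are very large, and the proof requires $\psi$ to be very small in terms of the prescribed sets. It remains open which phase diagrams occur when $\psi$ is comparable to the other rates, and whether survival is monotone on lattices or regular trees.
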